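\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{{\mathbf{Pr}}}
\newcommand{\Pcal}{\mathcal{P}}

\begin{document}

\title{On a Short Proof of the Exponential Bounds for Bernoulli Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounds of the form $\alpha\exp\{-\beta\varepsilon^2n\}$ for the
probability that the frequency of success in $n$ Bernoulli trials misses its
expectation $p$ by more than $\varepsilon$. When $np$ and $n\varepsilon$ are
integers, Nikulin compared neighbouring groups of binomial probabilities and
obtained $\alpha=1$, $\beta=2/(1+\varepsilon^2)$. We derive his comparison in a
few lines from the inequality $u(1-u)\le 1/4$. One argument serves both tails and
all values of the parameters, and it gives the better pair $\alpha=1$, $\beta=2$.
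The same lemma also strengthens his bound for real $p$ and $\varepsilon$.
\end{abstract}

\section{Introduction}

Let $N=X_1+\dots+X_n$, where the $X_i$ are independent and take the values $1$
and $0$ with probabilities $p$ and $1-p$, $0<p<1$. We are interested in
inequalities
\begin{equation}\label{eq:form}
 \Pb\Big(\Big|\frac Nn-p\Big|>\varepsilon\Big)\le
 \alpha\exp\{-\beta\varepsilon^2n\}.
\end{equation}

Bernoulli \cite{Ber} estimated the left side for
\begin{equation}\label{eq:classical}
 p=\frac{r}{r+s},\qquad \varepsilon=\frac1{r+s},\qquad n=k(r+s),
\end{equation}
with natural $k,r,s$. He cut the binomial distribution into groups of $k$ terms
and compared each group with the next. Markov removed the restrictions
(\ref{eq:classical}); his version appears in Uspensky's book \cite{Usp} and is
reviewed in \cite[Section 2.2]{DZ}. Uspensky also obtained (\ref{eq:form}) with
$\alpha=2$, $\beta=1/2$. The values $\alpha=\beta=2$ are due to Okamoto
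\cite{Oka} and, for general bounded variables, to Hoeffding \cite{Hoe}.

Nikulin \cite{Nik} returned to Bernoulli's groups in order to reach $\alpha=1$.
His main result \cite[Theorem 4]{Nik} concerns $p=m/n\ge1/2$ and
$\varepsilon=k/n$, with integers $m<n$ and $2\le k<n$. In the notation of
Section~\ref{sec:lemma}, it states that the groups to the left of the mean satisfy
\begin{equation}\label{eq:nik}
 b_0\,S_{j+1}\le S_j\quad(j\ge1),\qquad (b_0-1)\Pcal_2^-\le\Pcal_1^-,\qquad
 b_0:=\exp\Big\{\frac{2\varepsilon^2n}{1+\varepsilon^2}\Big\}.
\end{equation}
Together with a separate theorem for the right groups, this gives (\ref{eq:form})
with $\alpha=1$, $\beta=2/(1+\varepsilon^2)$. Under (\ref{eq:classical}) he
obtained $\beta=2$. His proofs split into cases according to whether a sum of
logarithms has convex or concave terms, and each case ends with its own polynomial
inequality in the parameters.

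There are other routes to the tail bound. For integer $np$ and $n\varepsilon$,
the pair $\alpha=1$, $\beta=2$ follows from the normal comparison of Alfers and
Dinges, in the form proved by Zubkov and Serov \cite{ZS}. That proof uses the beta
integral, Stirling's formula and a sign analysis of several derivatives. One can
also combine a change of measure (compare \cite{Che}) with the theorem that an
integer binomial mean is a median \cite{JS}. These routes estimate the tail itself
and do not supply the comparison of groups in (\ref{eq:nik}).

Our ingredients are classical. Comparing a tail with a shifted copy of itself is
Bernoulli's idea. For $p=1/2$ it is used in \cite[Sections 3.8 and 5.3]{LPV} to
get a bound with $\alpha=1$ and a smaller exponent. The inequality
$1/(u(1-u))\ge4$ is the usual step from the relative entropy to $2\varepsilon^2$
in the Okamoto--Hoeffding bound. What we add is to apply this inequality to each
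ratio of consecutive binomial probabilities \emph{before} the ratios are
multiplied. The exponents then form an arithmetic progression, and no cases arise.

Section~\ref{sec:lemma} contains this estimate. Section~\ref{sec:discrete}
deduces (\ref{eq:nik}) with a larger constant and without the restrictions
$p\ge1/2$ and $k\ge2$. Section~\ref{sec:cont} treats real $p$ and $\varepsilon$.
The proofs use none of the results cited above.

\section{Main lemma and definitions}\label{sec:lemma}

For every integer $\ell$ put $w_\ell:=\Pb(N=\ell)$. Thus
$w_\ell=\binom n\ell p^\ell(1-p)^{n-\ell}$ for $0\le\ell\le n$, and $w_\ell=0$
otherwise.

\begin{lemma}\label{lm:main}
Let $\ell$ and $k\ge0$ be integers, and let $d=|\ell-np|$. If $\ell\ge np$, then
\begin{equation}\label{eq:shift}
 w_{\ell+k}\le w_\ell\exp\Big\{-\frac{k(2k+4d-1)}{n}\Big\}.
\end{equation}
If $\ell\le np$, the same bound holds for $w_{\ell-k}$.
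\end{lemma}
\textit{Proof:}
For $np\le\ell<n$ and $x=\ell/n$ we have
\[
 \frac{w_{\ell+1}}{w_\ell}
 =\frac{\ell}{\ell+1}\cdot\frac{(1-x)\,p}{x\,(1-p)}
 =\Big(1-\frac1{\ell+1}\Big)\exp\Big\{-\int_p^x\frac{du}{u(1-u)}\Big\}
 \le e^{-1/n}\,e^{-4(x-p)},
\]
because $\ell+1\le n$ and $u(1-u)\le1/4$. Hence
$w_{\ell+1}\le w_\ell\,e^{-(4d+1)/n}$, and this is trivially true for $\ell\ge n$
as well. Apply it at $\ell,\ell+1,\dots,\ell+k-1$. Since
$\sum_{i=0}^{k-1}(4(d+i)+1)=k(2k+4d-1)$, we get (\ref{eq:shift}).
The second statement is the first one for $n-N$, which is binomial with
parameter $1-p$.
$\blacksquare$

\medskip
When $p=m/n$ and $\varepsilon=k/n$ with natural $m$ and $k$, we use the notation
of \cite{Nik}. The left and right groups are
\[
 S_j:=\sum_{i=(j-1)k+1}^{jk}w_{m-i},\qquad
 Z_j:=\sum_{i=(j-1)k+1}^{jk}w_{m+i},\qquad j\ge1.
\]
Since $w_\ell=0$ outside $[0,n]$, incomplete groups need no separate treatment.
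The central probability and the probabilities of small and large deviations are
\[
 \Pcal^0:=w_m,\qquad
 \Pcal_1^\pm:=\sum_{i=1}^k w_{m\pm i},\qquad
 \Pcal_2^\pm:=\sum_{i>k}w_{m\pm i}.
\]

\section{Bernoulli problem and general discrete case}\label{sec:discrete}

\begin{theorem}\label{th:main}
Let $p=m/n$ and $\varepsilon=k/n$, where $k,m,n$ are natural numbers and $m<n$.
Put $b:=\exp\{2\varepsilon^2n+3\varepsilon\}$. Then
\[
 b\,S_{j+1}\le S_j,\qquad b\,Z_{j+1}\le Z_j\qquad(j\ge1),
\]
and
\[
 (b-1)\Pcal_2^-\le\Pcal_1^-,\qquad (b-1)\Pcal_2^+\le\Pcal_1^+ .
\]
\end{theorem}
\textit{Proof:}
We have $b=\exp\{k(2k+3)/n\}$. Lemma~\ref{lm:main} with $\ell=m\pm i$ and
$d=i\ge1$ gives
\[
 b\,w_{m\pm(i+k)}\le w_{m\pm i}.
\]
Summing over $(j-1)k<i\le jk$ proves the inequalities for the groups. Summing
over all $i\ge1$ gives $b\,\Pcal_2^\pm\le\Pcal_1^\pm+\Pcal_2^\pm$.
$\blacksquare$

\begin{corollary}\label{cor:main}
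Under the assumptions of Theorem~\ref{th:main},
\begin{equation}\label{eq:two}
 \Pb\Big(\Big|\frac Nn-p\Big|>\varepsilon\Big)
 <\exp\{-2\varepsilon^2n-3\varepsilon\}.
\end{equation}
\end{corollary}
\textit{Proof:}
Adding the last inequalities of the preceding proof for the two signs, we get
$b\,(\Pcal_2^-+\Pcal_2^+)\le1-\Pcal^0<1$.
$\blacksquare$

\subsection{Relations between bounds}

Since $b>\exp\{2\varepsilon^2n\}>b_0$, Theorem~\ref{th:main} implies
(\ref{eq:nik}), and it also implies the bound for the right groups
\cite[Theorem 3]{Nik}. Likewise (\ref{eq:two}) implies the two-sided bound $1/b_0$
of \cite[Corollary 3]{Nik}. Bernoulli's setting (\ref{eq:classical}) is the case
$m=kr$, so Theorems 1 and 2 and Corollary 1 of \cite{Nik} are included.

The bound $1/b_0$ is smaller than Hoeffding's only when $\varepsilon$ is at most
of order $n^{-1/4}$ \cite[Section 4.1]{Nik}. The bound (\ref{eq:two}) is less than
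half of Hoeffding's throughout the discrete case.

\subsection{Optimal values of the coefficients}

Neither coefficient of the pair $\alpha=1$, $\beta=2$ can be improved. Take
$p=1/2$, let $n\to\infty$ through even values, and put
$k=\lceil z\sqrt n/2\rceil$ for a fixed $z>0$. By the central limit theorem,
(\ref{eq:form}) then implies $2\Phi(-z)\le\alpha e^{-\beta z^2/4}$, where $\Phi$
is the standard normal distribution function. Letting $z\to0$ gives $\alpha\ge1$
(compare \cite[Proposition 1]{Nik}). Letting $z\to\infty$ gives $\beta\le2$,
because $\log\Phi(-z)\sim-z^2/2$.

\section{Continuous case}\label{sec:cont}

We now drop the assumption that $np$ and $n\varepsilon$ are integers.

\begin{theorem}\label{th:cont}
For all real $0<p<1$ and $\varepsilon\ge1/n$,
\begin{equation}\label{eq:cont}
 \Pb\Big(\Big|\frac Nn-p\Big|\ge\varepsilon\Big)
 \le\exp\Big\{-2\varepsilon^2n+\varepsilon+\frac1n\Big\}.
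\end{equation}
\end{theorem}
\textit{Proof:}
Put $t=n\varepsilon\ge1$ and $g(y)=2y^2-y$. Let $a$ be the least integer greater
than $np$, and let $a+k$ be the least integer that is at least $np+t$. Then
$k\ge0$, $\theta:=a-np\in(0,1]$ and $k+\theta\ge t$. The function $g$ is at most
$1$ on $[0,1]$ and increases on $[1,\infty)$. So for every $d\ge\theta$,
\[
 k(2k+4d-1)\ge k(2k+4\theta-1)=g(k+\theta)-g(\theta)\ge g(t)-1.
\]
Summing (\ref{eq:shift}) over $\ell\ge a$ therefore gives
\[
 \Pb(N\ge np+t)\le e^{-(2t^2-t-1)/n}\,\Pb(N>np).
\]
Add the same inequality for $n-N$ and use $\Pb(N>np)+\Pb(N<np)\le1$.
$\blacksquare$

\begin{corollary}[{\cite[Theorem 5]{Nik}}]\label{cor:cont}
Let $0<p<1$ and $\varepsilon>1/n$. Put $t=n\varepsilon$,
$c=1+3\varepsilon+9/(4n)$ and $D=1+\varepsilon^2+c/n$. Then
\[
 \Pb\Big(\Big|\frac Nn-p\Big|>\varepsilon\Big)\le
 \exp\Big\{\varepsilon\varphi-\frac{2\varepsilon^2n}{1+\varepsilon^2}\Big\},
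 \qquad
 \varphi:=\frac{t}{(t-1)D}+\frac{2\varepsilon c}{(1+\varepsilon^2)D}.
\]
\end{corollary}
\textit{Proof:}
Substituting $c=n(D-1-\varepsilon^2)$, we find
\[
 \frac{2\varepsilon^2n}{1+\varepsilon^2}-\varepsilon\varphi
 =\frac1{nD}\Big(2t^2-\frac{t^2}{t-1}\Big)
 <\frac{2t^2-t-1}{nD}<\frac{2t^2-t-1}{n},
\]
because $t^2/(t-1)>t+1$, $D>1$ and $2t^2-t-1>0$. Now apply (\ref{eq:cont}).
$\blacksquare$

\begin{remark}
Some correction to the exponent $-2\varepsilon^2n$ is necessary for real
parameters. For $n=3$, $p=1/2$ and $\varepsilon=0.49$, the probability in
(\ref{eq:form}) equals $1/4$, while $\exp\{-2\varepsilon^2n\}<0.24$.
\end{remark}

\section{Concluding remarks}

The whole proof of the main theorem of \cite{Nik} consists of
Lemma~\ref{lm:main} and the two summations in Theorem~\ref{th:main}. The
coefficient $\beta=2$ comes from $u(1-u)\le1/4$. The coefficient $\alpha=1$ comes
from comparing each tail with the probability of its own side of the mean, since
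these two probabilities add up to at most one. In particular, the denominator
$1+\varepsilon^2$ in (\ref{eq:nik}) is not needed.

\begin{thebibliography}{99}

\bibitem{Ber} J. Bernoulli, \emph{Ars Conjectandi}, Part IV, Basel, 1713.

\bibitem{Che} X. Chen, A likelihood ratio approach for probabilistic
inequalities, arXiv:1308.4123, 2013.

\bibitem{DZ} P. Diaconis and S. Zabell, In praise (and search) of
J.~V.~Uspensky, arXiv:2201.13417, 2022.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random
variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JS} K. Jogdeo and S. M. Samuels, Monotone convergence of binomial
probabilities and a generalization of Ramanujan's equation,
\emph{Ann. Math. Statist.} 39 (1968), 1191--1195.

\bibitem{LPV} L. Lov\'asz, J. Pelik\'an and K. Vesztergombi,
\emph{Discrete Mathematics: Elementary and Beyond}, Springer, 2003.

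\bibitem{Nik} V. Nikulin, On the exponential probability bounds for the
Bernoulli random variables, arXiv:1004.1862, 2010.

\bibitem{Oka} M. Okamoto, Some inequalities relating to the partial sum of
binomial probabilities, \emph{Ann. Inst. Statist. Math.} 10 (1958), 29--35.

\bibitem{Usp} J. V. Uspensky, \emph{Introduction to Mathematical Probability},
McGraw-Hill, 1937.

\bibitem{ZS} A. M. Zubkov and A. A. Serov, A full proof of universal
inequalities for the distribution function of the binomial law,
arXiv:1207.3838, 2012.

\end{thebibliography}

\end{document}
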